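\documentclass[reqno,11pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zf}{\mathfrak{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp stability of zero-flipping]{Sharp stability of zero-flipping in the Paley--Wiener class for arbitrarily many zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The solutions of the phase retrieval problem in the Paley--Wiener class $PW_L$ are obtained from one another by flipping sets of zeros across the real line. Jaming, Kellay and Perez estimated the effect of an error in the position of one flipped zero. We determine this effect for any finite or infinite family of zeros, with no separation assumption. If the errors are bounded by $\eps_1\geq\eps_2\geq\cdots$, then the largest possible relative $L^2$ error, up to a constant phase and an explicit modulation, equals
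$$
2\sin\min\Big(\frac{2L}{\pi}\sum_k\frac{\eps_k}{k},\frac\pi4\Big)+O(L\eps_1)
$$
and is comparable to $\min(1,L\sum\eps_k/k)$. The best Lipschitz constant is $4L/\pi$ for one zero and $(4L/\pi)\log N+O(L)$ for $N$ zeros. We also find the exact order of the error when the points are not zeros, and when the function is fixed. In particular, zero-flipping of $f$ is Lipschitz stable under uniform errors in all its zeros if and only if $f(x)\log(e+|x|)$ is square integrable.
\end{abstract}

\maketitle

\section{Introduction}

In a phase retrieval problem one knows the modulus of a function, together with some structural information, and wishes to find the function. Such problems come from optics and crystallography, and \cite{GKR} surveys the mathematical theory. In infinite dimensions one cannot expect uniform stability \cite{CCD}. Positive results therefore restrict the class of signals or weaken the notion of reconstruction, see \cite{ADGY,CCD,FT}.

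For bandlimited functions of one variable even uniqueness fails, in a way described by Akutowicz \cite{Ak}, Walther \cite{Wa} and Hofstetter \cite{Ho}. If $f,g\in PW_L$ have the same modulus on $\R$, then the entire functions $f(z)\overline{f(\bar z)}$ and $g(z)\overline{g(\bar z)}$ coincide. By Hadamard's theorem, $g$ is obtained from $f$, up to a constant phase and a modulation, by replacing some family of zeros by their conjugates. This family may be infinite. A single replacement is performed by the operator
$$
(\zf_af)(x)=\frac{1-x/\bar a}{1-x/a}\,e^{i\beta_ax}f(x),\qquad \beta_a=\frac{2\im a}{|a|^2},
$$
which makes sense whether or not $f(a)=0$.

Jaming, Kellay and Perez \cite{JKP} asked what happens when the flipped point is misplaced. Write $d(u,v)=\inf_{|c|=1}\|u-cv\|_2$ and let $\omega_2$ be the $L^2$ modulus of continuity. They proved \cite[Theorem 3.8]{JKP} that, for $a,b$ in the upper half-plane with $|a-b|\leq|b|/2$,
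\begin{equation}\label{eq:JKP}
d(\zf_af,\zf_bf)^2\leq C_1(b)\,\omega_2(\widehat f;|\beta_a-\beta_b|)\|f\|_2+C_2(a,b)\|f\|_2^2,
\end{equation}
where $C_2(a,b)$ is of order $|a-b|/\im b$ when $b$ is near the real line and $a$ tends to $b$. The second term thus gives a H\"older estimate of exponent $1/2$, for one point, with a constant that blows up as $\im b\to0$. We know of no later improvement of \eqref{eq:JKP}.

Here we flip whole families $A=(a_k)$ and $B=(b_k)$, with $|a_k-b_k|\leq\eps_k$ and $\eps_1\geq\eps_2\geq\cdots$. Let $\zf_A$ be the product of the operators $\zf_{a_k}$ and let $\beta_A=\sum\beta_{a_k}$. We look for the smallest constant $K$, depending only on $L$ and $(\eps_k)$, such that
\begin{equation}\label{eq:question}
d(\zf_Af,\zf_Bf)\leq\omega_2(\widehat f;|\beta_A-\beta_B|)+K\|f\|_2 .
\end{equation}
For arbitrary points, $K$ is comparable to $\min\big(1,\sqrt{L\sum\eps_k}\big)$. This is part of Theorem \ref{thm:free}, which also gives the sharp form of \eqref{eq:JKP} for each pair $a,b$. Our main result, Theorem \ref{thm:main}, concerns the case relevant to phase retrieval, in which the $b_k$ are zeros of $f$. Then the best constant is much smaller:
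$$
K=2\sin\min\Big(\frac{2L}{\pi}\sum_k\frac{\eps_k}{k},\frac\pi4\Big)+O(L\eps_1),
\qquad
K\asymp\min\Big(1,L\sum_k\frac{\eps_k}k\Big).
$$
The implied constants are absolute. The zeros may be multiple, clustered, or arbitrarily close to the real line.

Since the harmonic series diverges, a uniform bound $|a_k-b_k|\leq\delta$ gives no control that is uniform in $f$. For each fixed $f$, however, Theorem \ref{thm:fixed} shows that the worst error is of exact order
$$
\big\|\min\big(1,L\delta\log(e+L|x|)\big)f\big\|_2 .
$$
This tends to $0$ with $\delta$, which extends \cite[Corollary 3.10]{JKP} from one simple zero to all families of zeros at once.

Some related work should be mentioned. Displacements of zeros are classical in the study of complete systems of exponentials. There the condition $\sum\eps_k<\infty$ preserves the excess \cite{AR} and cannot be relaxed in general \cite{Pe}, while weaker conditions, of the type $\sum\eps_k/k<\infty$, are used for regular sequences, see \cite{Re,Se}. The expression $\sum\eps_k/k$ is also the norm of the Matsaev ideal \cite{GK}. Nicolau and Su\'arez \cite[Lemma 2.3]{NS} write the argument of a quotient of Blaschke products as a Cauchy integral along paths joining the zeros, and we use this device in Theorem \ref{thm:free}. Our uniform lower bounds use two distant bumps, the usual source of instability in phase retrieval \cite{ADGY,CCD}. The upper bound in the main theorem combines Jensen's formula with a maximal function of Peetre's type \cite{Pt} and a lemma of Weyl \cite{We}.

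Section 2 fixes the notation and lists the classical facts that we use. The results are stated and proved in Section 3.

\section{Preliminaries}

We use the unitary Fourier transform $\widehat f(\xi)=(2\pi)^{-1/2}\int f(x)e^{-ix\xi}\dd x$. We write $\tau_sf=f(\cdot-s)$ and $\omega_2(F;h)=\sup_{|s|\leq h}\|\tau_sF-F\|_2$. The space $PW_L$ consists of the $f\in L^2(\R)$ with $\widehat f$ supported in $[-L,L]$. Such a function is entire, and
\begin{equation}\label{eq:PW}
|f(z)|\leq\sqrt{L/\pi}\;e^{L|\im z|}\|f\|_2,\qquad \|f'\|_2\leq L\|f\|_2 .
\end{equation}

For $f\neq0$, let $Z(f)$ be its zeros, repeated according to multiplicity. A \emph{family of zeros} of $f$ is a finite or infinite sequence, in any order, in which no point occurs more often than in $Z(f)$. Real zeros are allowed. Let $Z_+$ be the part of $Z(f)$ in $\{\re z>0\}$ and $Z_-$ the rest. If $2\ell>0$ is the length of the smallest interval containing the support of $\widehat f$, the Cartwright--Levinson theorem \cite[Lecture 17]{Le} gives
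\begin{equation}\label{eq:CL}
\sum_{b\in Z(f),\,b\neq0}\Big|\im\frac1b\Big|<\infty,
\qquad
\lim_{r\to\infty}\frac{\#\{b\in Z_\pm:|b|\leq r\}}{r}=\frac\ell\pi .
\end{equation}

We also need Kolmogorov's inequality for the Hilbert transform \cite[Chapter III]{Ga}, namely $|\{|\mathcal Hp|>t\}|\leq C\|p\|_1/t$. Weyl's lemma \cite{We} states that, for $s_1\geq\dots\geq s_N>0$ and $t_1,\dots,t_N>0$,
\begin{equation}\label{eq:Weyl}
\prod_{j\leq k}s_j\leq\prod_{j\leq k}t_j\ \text{ for all }k\leq N
\quad\Longrightarrow\quad
\sum_{j\leq N}s_j\leq\sum_{j\leq N}t_j .
\end{equation}
It follows from $s_j-t_j\leq s_j\log(s_j/t_j)$ by summation by parts.

The function $d$ is a pseudometric on $L^2(\R)$. It is unchanged when both arguments are multiplied by the same unimodular function. Let $\|f\|_2=1$, $\mathrm d\mu=|f|^2\dd x$ and $|w|=1$. Then $d(wf,f)^2=2-2|\int w\dd\mu|\leq2$, and
\begin{equation}\label{eq:var}
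d(wf,f)^2\leq\iint|w(x)-w(y)|^2\dd\mu(x)\dd\mu(y)\leq2\,d(wf,f)^2,
\end{equation}
because the double integral equals $2-2|\int w\dd\mu|^2$.

We put $H_N=\sum_{k\leq N}1/k$. The letter $C$ stands for positive absolute constants, and $C(f)$ for constants depending on $f$ and $L$. The notation $X\asymp Y$ means $C^{-1}Y\leq X\leq CY$.

\section{Results}

\subsection{The operator $\zf_A$}

For $a\in\C\setminus\R$ let
$$
u_a(x)=\frac{x-\bar a}{x-a},\qquad \theta_a(x)=\frac{1-x/\bar a}{1-x/a}=\frac a{\bar a}\,u_a(x).
$$
For real $a$ let $u_a=\theta_a=1$ and $\beta_a=0$. Call $A=(a_k)$ \emph{admissible} if it is finite, or if $|a_k|\to\infty$ and $\sum|\beta_{a_k}|<\infty$. Since $|\theta_a(x)-1|=|\beta_ax|/|1-x/a|$, the product $\Theta_A=\prod\theta_{a_k}$ then converges absolutely on $\R$ to a unimodular function. We define
$$
\zf_Af=e^{i\beta_Ax}\,\Theta_Af,\qquad \beta_A=\sum_k\beta_{a_k}.
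$$
As $\beta_a=-2\im(1/a)$, \eqref{eq:CL} shows that every family of zeros is admissible, and so is every bounded perturbation of it.

For admissible $A$ and $B$ with the same index set, put
$$
\Delta_f(A,B)=d(\Theta_Af,\Theta_Bf).
$$
By dominated convergence, $\Delta_f(A,B)$ is the limit of the same quantity for the first $N$ pairs $(a_k,b_k)$. \emph{It is therefore enough to prove upper bounds for finite families.} For these,
\begin{equation}\label{eq:w}
\Delta_f(A,B)=d(wf,f),\qquad w=\prod_k\frac{u_{a_k}}{u_{b_k}} .
\end{equation}
In particular, $\Delta_f(A,B)/\|f\|_2$ is invariant under simultaneous real translations and dilations of $f$, $A$ and $B$.

The first lemma separates the effect of the modulation from that of the flips.

\begin{lemma}\label{lem:mod}
Let $f\in PW_L$, let $A,B$ be admissible and let $\beta=\beta_A-\beta_B$. Then
$$
\big|d(\zf_Af,\zf_Bf)-\Delta_f(A,B)\big|\leq\omega_2(\widehat f;|\beta|).
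$$
If $A$ and $B$ are finite and $(f,A,B)$ is replaced by $(\tau_sf,A+s,B+s)$, the right-hand side tends to $0$ as $s\to+\infty$.
\end{lemma}

\begin{proof}
We have $d(\zf_Af,\zf_Bf)=d(e^{i\beta x}\Theta_Af,\Theta_Bf)$ and $\|e^{i\beta x}\Theta_Af-\Theta_Af\|_2=\|\tau_\beta\widehat f-\widehat f\|_2$. The triangle inequality gives the first claim. After translation, $\beta=O(s^{-2})$, and the modulus of continuity is at most $\|\min(2,|\beta||x+s|)f\|_2$, which tends to $0$.
\end{proof}

Consequently, the best constant $K$ in \eqref{eq:question} is exactly the supremum of $\Delta_f(A,B)/\|f\|_2$. This holds both for arbitrary $B$ and for $B$ restricted to families of zeros of $f$. From now on we study $\Delta_f$.

\begin{lemma}\label{lem:point}
Let $a,b\in\C$, $x\in\R\setminus\{a,b\}$ and $\zeta=(a-b)/(x-b)$. Then
\begin{equation}\label{eq:point}
\Big|\frac{u_a(x)}{u_b(x)}-1\Big|\leq2|\zeta|,\qquad
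\Big|\frac{u_a(x)}{u_b(x)}-e^{2i\im\zeta}\Big|\leq2\min(1,4|\zeta|^2).
\end{equation}
Moreover, for every nonzero $f\in PW_L$,
\begin{equation}\label{eq:nondeg}
\liminf_{t\to0^+}t^{-1}\Delta_f(b+it,b)>0 .
\end{equation}
\end{lemma}

\begin{proof}
With $q=1-\zeta$ we have $u_a/u_b=\bar q/q$ and $|\bar q/q-1|=2|\sin\arg q|$. Now $|\sin\arg q|$ is the distance from $1$ to the line $\R q$, so it is at most $|\zeta|$. The second inequality is trivial if $|\zeta|>1/2$. Otherwise it follows from $\bar q/q=e^{-2i\im\log(1-\zeta)}$ and $|\log(1-\zeta)+\zeta|\leq|\zeta|^2$.

It shows that $t^{-1}(u_{b+it}/u_b-1)$ tends almost everywhere to $2i\re\frac1{x-b}$, a nonconstant rational function of $x$. So \eqref{eq:nondeg} follows from \eqref{eq:var} and Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:bumps}
Let $g\in PW_L$ with $\|g\|_2=1$ and let $g_T=g+\tau_Tg$. Let $v_1,v_2$ be unimodular functions that tend to $1$ at $\pm\infty$. Then
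$$
\lim_{T\to\infty}\frac{d\big(v_1\,(\tau_Tv_2)\,g_T,\;g_T\big)^2}{\|g_T\|_2^2}
=\frac12\inf_{|c|=1}\Big(\|(v_1-c)g\|_2^2+\|(v_2-c)g\|_2^2\Big).
$$
\end{lemma}

\begin{proof}
By dominated convergence,
$$
\big(v_1\tau_Tv_2-c\big)g_T=(v_1-c)g+\tau_T\big((v_2-c)g\big)+o(1)
$$
in $L^2$, with a remainder independent of $c$. The inner product of the two main terms is at most $4\int|g||\tau_Tg|$ in modulus, and this tends to $0$. For the same reason $\|g_T\|_2^2\to2$.
\end{proof}

\subsection{Stability between $\zf_Af$ and $\zf_Bf$ for arbitrary points}

In this subsection, as in \eqref{eq:JKP}, the points need not be zeros of $f$.

\begin{theorem}\label{thm:free}
Let $L>0$.

\textup{(i)} Let $\im a\geq0$, $\im b\geq0$ and $y=\im a+\im b>0$, and put $\rho=|a-b|/|a-\bar b|$. Then
$$
C^{-1}\rho\min(1,\sqrt{Ly})\leq\sup_{f\in PW_L,\ \|f\|_2=1}\Delta_f(a,b)\leq2\rho\min(2,\sqrt{Ly}).
$$

\textup{(ii)} Let $\eps_k\geq0$. The supremum of $\Delta_f(A,B)$ over all unit vectors $f\in PW_L$ and all admissible $A,B$ with $|a_k-b_k|\leq\eps_k$ is
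$$
\asymp\min\Big(1,\big(L\textstyle\sum_k\eps_k\big)^{1/2}\Big).
$$
\end{theorem}

\begin{remark}
By (i) and Lemma \ref{lem:mod}, for all $a,b$ in the upper half-plane,
$$
d(\zf_af,\zf_bf)\leq\omega_2(\widehat f;|\beta_a-\beta_b|)+\min\Big(\frac{4|a-b|}{\im a+\im b},\,2\sqrt{L|a-b|}\Big)\|f\|_2 .
$$
Since $d(\zf_af,\zf_bf)\leq\sqrt2\|f\|_2$, this implies an estimate of the form \eqref{eq:JKP}. The gain is that the quantities which bound $d^2$ there now bound $d$. Taking $b$ real gives $d(\zf_af,f)\leq\omega_2(\widehat f;\beta_a)+2\sqrt{L\im a}\,\|f\|_2$, which improves the upper bound for $\beta_a\leq 2L$ in \cite[Theorem 3.3]{JKP} in the same way.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:free}]
\emph{Upper bound in \textup{(i)}.} One of $|x-a|$ and $|x-b|$ is at least $|a-\bar b|/2$. So \eqref{eq:point}, with $a$ and $b$ exchanged if necessary, gives $|u_a-u_b|\leq4\rho$. Next, $u_a=1+2i\im a/(x-a)$, and $\int_\R\frac{\mathrm dx}{(x-a)(x-\bar b)}=\frac{2\pi i}{a-\bar b}$ when $\im a,\im b>0$. Hence
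$$
\|u_a-u_b\|_2^2=4\pi y\Big(1-\frac{4\im a\im b}{|a-\bar b|^2}\Big)=4\pi y\rho^2,
$$
and this also holds when one of the points is real. It remains to use $\Delta_f(a,b)\leq\|(u_a-u_b)f\|_2$ and \eqref{eq:PW}.

\smallskip
\emph{Upper bound in \textup{(ii)}.} Let $A,B$ be finite and put $s=\sum|a_k-b_k|$. Discard the pairs in which both points are real. Each segment $z_k(t)=b_k+t(a_k-b_k)$ then meets $\R$ at most once. Differentiating $u_{z_k(t)}(x)$ in $t$ shows that, for all but finitely many $x$, the function in \eqref{eq:w} is $w=e^{i\phi}$ with
$$
\phi(x)=2\sum_k\int_0^1\im\frac{a_k-b_k}{x-z_k(t)}\dd t .
$$
Let $\phi_n\to\phi$ be Riemann sums whose nodes $z_k(t)$ are not real. For nonreal $z$, the function $\im\frac1{x-z}$ has $L^1$ norm $\pi$, and its Hilbert transform is $\pm\re\frac1{x-z}$. Thus $\phi_n=p_1+\mathcal Hp_2$ with $\|p_j\|_1\leq2\pi s$. The inequalities of Chebyshev and Kolmogorov give
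$$
\int_\R\min(2,|\phi_n|)^2\dd x=\int_0^22t\,\big|\{|\phi_n|>t\}\big|\dd t\leq Cs .
$$
By Fatou's lemma $\|w-1\|_2^2\leq Cs$. Then \eqref{eq:PW} gives $\Delta_f(A,B)^2\leq CLs$, and we also have $\Delta_f(A,B)^2\leq2$.

\smallskip
\emph{Lower bounds.} Let $I$ be an interval with centre $x_0$ and let $\sigma=\min(L,1/|I|)$. The unit vector $g(x)=\frac{\sin\sigma(x-x_0)}{\sqrt{\pi\sigma}\,(x-x_0)}$ of $PW_L$ satisfies $|g|^2\geq\sigma/C$ on $I$. For finite $A,B$, Lemma \ref{lem:bumps} with $v_1=w$ and $v_2=1$ yields
\begin{equation}\label{eq:test}
\sup_{\|f\|_2=1}\Delta_f(A,B)^2\geq\frac14\|(w-1)g\|_2^2\geq C^{-1}\min\Big(L,\frac1{|I|}\Big)\int_I|w-1|^2\dd x .
\end{equation}

In (i) we may assume $\im a\geq\im b$. The function $h=1/u_a-1/u_b$ is bounded and holomorphic in the upper half-plane, $|h(a)|=\rho$, and $|h|=|w-1|\leq4\rho$ on $\R$. Let $I=\{|x-\re a|\leq32\im a\}$. The Poisson kernel at $a$ is at most $1/(\pi\im a)$, and its mass outside $I$ is at most $1/(16\pi)$. Therefore
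$$
\rho^2\leq\frac1{\pi\im a}\int_I|h|^2\dd x+\frac{\rho^2}\pi .
$$
So $\int_I|w-1|^2\geq y\rho^2/2$, and \eqref{eq:test} gives the claim.

In (ii), choose finitely many $\eta_k\in[0,\eps_k]$ with sum $s=\frac12\min(1/L,\sum\eps_k)$, which we may assume positive. Take $b_k=0$ and $a_k=i\eta_k$. On $I=[s,2s]$ the argument $2\sum\arctan(\eta_k/x)$ of $w$ lies in $[\pi/4,2]$. Hence the right-hand side of \eqref{eq:test} is at least $Ls/C$.
\end{proof}

\subsection{Stability between $\zf_Af$ and $\zf_Bf$ for genuine zeros}

We now assume that $B$ is a family of zeros of $f$. Many zeros can gather near a real point only if $f$ is small there compared with its size nearby. The next lemma makes this quantitative. The coefficient $2$ of $H_N$ in it is what produces the sharp constant in the main theorem.

\begin{lemma}\label{lem:Jensen}
Let $f\in PW_\pi$, $f\neq0$. For real $x$ with $f(x)\neq0$, let $r_1(x)\leq r_2(x)\leq\cdots$ be the distances from $x$ to the points of $Z(f)$. There is a measurable function $m\geq1$ with $\|mf\|_2\leq4\|f\|_2$ such that, for all such $x$ and all $k,N\geq1$,
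\begin{align}
\frac1{r_k(x)}&\leq\frac{9\,m(x)^{1/k}}k,\label{eq:rk}\\
\sum_{k\leq N}\frac1{r_k(x)}&\leq2H_N+14\,m(x).\label{eq:sumrk}
\end{align}
\end{lemma}

\begin{proof}
Put $g_x(t)=f(x+t)/(t+i)$, $M(x)=\sup_{t\in\R}|g_x(t)|$ and $m=M/|f|$. Taking $t=0$ shows $m\geq1$. We have $M(x)^2\leq\|g_x\|_2\|g_x'\|_2$ and $|g_x'(t)|\leq(|f'|+|f|)(x+t)/|t+i|$. Integrating in $x$ and using the Cauchy--Schwarz inequality and \eqref{eq:PW}, we get
$$
\|M\|_2^2\leq\pi(\pi+1)\|f\|_2^2\leq16\|f\|_2^2 .
$$

By \eqref{eq:PW}, the function $e^{\pm i\pi z}f(x+z)/(z\pm i)$ is bounded in the half-plane $\pm\im z\geq0$. On $\R$ its modulus is at most $M(x)$, so the same is true in that half-plane. Hence
$$
|f(x+z)|\leq M(x)(1+|z|)e^{\pi|\im z|},\qquad z\in\C .
$$
The mean of $\pi|\im z|$ over $|z|=R$ is $2R$. Jensen's formula therefore gives, for all $R>0$ and $k\geq1$,
\begin{equation}\label{eq:Jensen}
\prod_{j\leq k}\frac R{r_j}\leq\prod_{r_j<R}\frac R{r_j}\leq m\,(1+R)e^{2R}.
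\end{equation}
In particular $(R/r_k)^k\leq me^{3R}$, and the choice $R=k/3$ proves \eqref{eq:rk}.

Now take $R=k/2$ in \eqref{eq:Jensen}. Since $k!\leq e\sqrt k\,(k/e)^k$ and $e\sqrt k\,(1+k/2)\leq5k^2$,
$$
\prod_{j\leq k}\frac1{r_j}\leq5m\,k^2\,\frac{2^k}{k!}=\prod_{j\leq k}t_j,
$$
where $t_1=10m$ and $t_j=\frac{2j}{(j-1)^2}=\frac2{j-1}+\frac2{(j-1)^2}$ for $j\geq2$. By \eqref{eq:Weyl}, the sum in \eqref{eq:sumrk} is at most $10m+2H_N+\pi^2/3\leq2H_N+14m$.
\end{proof}

Next we linearize the phase of $w$, with an error that does not depend on the number of zeros.

\begin{lemma}\label{lem:lin}
Let $f$ and $m$ be as in Lemma \ref{lem:Jensen}. Let $B$ be a finite family of zeros of $f$, let $|a_k-b_k|\leq\delta$ for all $k$, and put
$$
\psi(x)=2\im\sum_k\frac{a_k-b_k}{x-b_k}.
$$
Then $|w-e^{i\psi}|\leq72\,\delta m$ almost everywhere. Consequently
$$
\big|\Delta_f(A,B)-d(e^{i\psi}f,f)\big|\leq288\,\delta\|f\|_2 .
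$$
\end{lemma}

\begin{proof}
Fix $x$ and order the $b_k$ by increasing distance from $x$. By \eqref{eq:rk}, $|a_k-b_k|/|x-b_k|\leq9\delta m/k$. All the factors of $w$ and $e^{i\psi}$ are unimodular, so \eqref{eq:point} gives
$$
|w-e^{i\psi}|\leq2\sum_{k\geq1}\min\Big(1,\frac{18\delta m}{k}\Big)^2
\leq2\int_0^\infty\min\Big(1,\frac{18\delta m}{s}\Big)^2\dd s=72\,\delta m .
$$
The last assertion follows from $\|mf\|_2\leq4\|f\|_2$.
\end{proof}

We come to the main result. For $\eps_1\geq\eps_2\geq\dots\geq0$, let $\Omega_L(\eps)$ be the supremum of $\Delta_f(A,B)$ over all unit vectors $f\in PW_L$, all families $B$ of zeros of $f$, and all $A$ with $|a_k-b_k|\leq\eps_k$.

\begin{theorem}\label{thm:main}
Let $L>0$, $\eps_1\geq\eps_2\geq\dots\geq0$ and $S=\sum_k\eps_k/k\in[0,\infty]$. Then
\begin{gather}
\Omega_L(\eps)\leq\frac{4L}\pi S+36L\eps_1,\label{eq:main1}\\
\Big|\,\Omega_L(\eps)-2\sin\min\Big(\frac{2LS}\pi,\frac\pi4\Big)\Big|\leq CL\eps_1,\label{eq:main2}\\
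\Omega_L(\eps)\asymp\min(1,LS).\label{eq:main3}
\end{gather}
The same statements hold if $A$ and $B$ are required to be finite and to lie in the open upper half-plane.
\end{theorem}

\begin{remark}
If $S=\infty$, apply \eqref{eq:main2} to $t\eps$ and let $t\to0$. This gives $\Omega_L(\eps)=\sqrt2$, the distance between orthogonal unit vectors, however small $\eps_1$ is. So $\Omega_L(t\eps)\to0$ as $t\to0$ if and only if $\sum\eps_k/k<\infty$, and the convergence is then linear in $t$. For arbitrary points, Theorem \ref{thm:free} gives instead the condition $\sum\eps_k<\infty$ and the rate $\sqrt t$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By dilation, $\Omega_L(\eps)=\Omega_\pi(L\eps/\pi)$. So we assume $L=\pi$.

\smallskip
\emph{Step 1: upper bounds.} Let $\|f\|_2=1$ and let $B$ consist of $N$ zeros of $f$. The rearrangement inequality, followed by summation by parts and \eqref{eq:sumrk}, gives
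$$
\sum_{k\leq N}\frac{|a_k-b_k|}{|x-b_k|}\leq\sum_{k\leq N}\frac{\eps_k}{r_k(x)}\leq2S+14\eps_1m(x).
$$
Hence $|\psi|\leq4S+28\eps_1m$, and by \eqref{eq:point} the same bound holds for $|w-1|$. Thus $\Delta_f(A,B)\leq4S+112\eps_1$. This proves \eqref{eq:main1}, as $112<36\pi$.

Suppose that $2S\leq\pi/4$. The function $t\mapsto|e^{it}-1|$ is $1$-Lipschitz and is at most $2\sin2S$ on $[-4S,4S]$. So $|e^{i\psi}-1|\leq2\sin2S+28\eps_1m$, and Lemma \ref{lem:lin} gives
$$
\Delta_f(A,B)\leq2\sin2S+400\eps_1 .
$$
If $2S>\pi/4$, we use $\Delta_f(A,B)\leq\sqrt2=2\sin(\pi/4)$. This proves the upper bound in \eqref{eq:main2}. The one in \eqref{eq:main3} follows from \eqref{eq:main1}, $\eps_1\leq S$ and $\Omega_\pi(\eps)\leq\sqrt2$.

\smallskip
\emph{Step 2: the lower bound in \eqref{eq:main2}.} It is trivial if $\eps_1\geq1$, so let $\eps_1<1$. Let $g\in PW_\pi$ be a unit vector proportional to $\sin\pi(z-i)/(z-i)$. Then $|g(x)|^2\leq C/(1+x^2)$. Fix $N\geq1$ and $t\in[0,1]$, and put
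$$
\eta_n=t\eps_{4n},\qquad\alpha=4\sum_{n\leq N}\frac{\eta_n}n .
$$
For an integer $T>2N$, the function $g_T=g+\tau_Tg$ vanishes at $n+i$ for every integer $n\neq0,T$. For $1\leq n\leq N$ choose
$$
\begin{array}{c|cccc}
k&4n-3&4n-2&4n-1&4n\\ \hline
b_k&n+i&-n+i&T+n+i&T-n+i\\
a_k-b_k&-i\eta_n&i\eta_n&i\eta_n&-i\eta_n
\end{array}
$$
The $b_k$ are distinct zeros of $g_T$, we have $|a_k-b_k|\leq\eps_k$, and all the points lie in the upper half-plane. The phase in Lemma \ref{lem:lin} is $\psi=\varphi-\tau_T\varphi$, where
$$
\varphi(x)=2\sum_{n\leq N}\eta_n\re\Big(\frac1{n-z}+\frac1{n+z}\Big),\qquad z=x-i .
$$
The function $\varphi$ tends to $0$ at infinity, and
$$
|\varphi(x)-\alpha|\leq2\eps_1\sum_{n\geq1}\Big|\frac1{n-z}+\frac1{n+z}-\frac2n\Big|\leq C\eps_1\log(e+|x|).
$$
Indeed, for $n\leq2|z|$ we sum the three fractions separately, using $|n\pm z|^2=(n\pm x)^2+1$. For $n>2|z|$ the summand equals $|2z^2/(n(n^2-z^2))|$, which is at most $3|z|^2/n^3$. It follows that $\|(e^{\pm i\varphi}-e^{\pm i\alpha})g\|_2\leq C\eps_1$.

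Apply Lemma \ref{lem:lin} to $g_T$, and let $T\to\infty$ by means of Lemma \ref{lem:bumps} with $v_1=e^{i\varphi}$ and $v_2=e^{-i\varphi}$. We obtain
\begin{align*}
\Omega_\pi(\eps)&\geq\inf_{|c|=1}\Big(\frac{|e^{i\alpha}-c|^2+|e^{-i\alpha}-c|^2}2\Big)^{1/2}-C\eps_1\\
&=\big(2-2|\cos\alpha|\big)^{1/2}-C\eps_1 .
\end{align*}
For $\alpha\leq\pi/2$ the main term is $2\sin(\alpha/2)$. As $N$ and $t$ vary, $\alpha/2$ takes every value in $[0,2S')$, where
$$
S'=\sum_{n\geq1}\frac{\eps_{4n}}n\geq\sum_{k\geq4}\frac{\eps_k}k\geq S-2\eps_1 .
$$
This proves \eqref{eq:main2}.

\smallskip
\emph{Step 3: the lower bound in \eqref{eq:main3}.} Step 2 gives $\min(1,S)\leq C(\Omega_\pi(\eps)+\min(1,\eps_1))$. On the other hand, \eqref{eq:nondeg} for the fixed function $g$ and its zero $1+i$ gives $\min(1,\eps_1)\leq C\,\Omega_\pi(\eps)$. Together these prove the claim. Only finite families in the upper half-plane were used in Steps 2 and 3.
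\end{proof}

\begin{corollary}\label{cor:N}
Let $f\in PW_L$, $f\neq0$, and let $B$ be a family of zeros of $f$.

\textup{(i)} Let $\Lambda_N$ be the least constant such that $\Delta_f(A,B)\leq\Lambda_N\max_k|a_k-b_k|\,\|f\|_2$ for all such $f$, all $B$ with $N$ elements and all $A$. Then
$$
\Lambda_1=\frac{4L}\pi,\qquad\Big|\Lambda_N-\frac{4L}\pi\log N\Big|\leq CL .
$$

\textup{(ii)} If $1\leq p<\infty$ and $(a_k-b_k)\in\ell^p$, then $\Delta_f(A,B)\leq(2p+36)L\,\|(a_k-b_k)\|_{\ell^p}\|f\|_2$.

\textup{(iii)} If the errors $a_k-b_k$ are independent random variables with mean zero and modulus at most $\delta$, then $\mathbb E\,\Delta_f(A,B)^2\leq CL^2\delta^2\|f\|_2^2$, even when $B$ is infinite.
\end{corollary}

\begin{proof}
(i) Take $\eps_k=\delta$ for $k\leq N$ and $\eps_k=0$ otherwise. Then \eqref{eq:main1} gives the upper bound for $\Lambda_N$, and \eqref{eq:main2} with $\delta\to0$ gives the lower bound.

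For $N=1$, write $f=(z-b)g$ with $g\in PW_L$. Since $xg\in L^2$, we have $\widehat g\in H^1_0(-L,L)$. Wirtinger's inequality, applied to $e^{i\xi\re b}\,\widehat g(\xi)$, gives
$$
\|f\|_2\geq\|(x-\re b)g\|_2\geq\frac\pi{2L}\|g\|_2 .
$$
By \eqref{eq:point}, $\Delta_f(a,b)\leq2|a-b|\|g\|_2\leq\frac{4L}\pi|a-b|\|f\|_2$.

Conversely, let $\widehat g(\xi)=\cos(\pi\xi/2L)$ on $[-L,L]$, $f=xg$ and $b=0$. Then $\|g\|_2=\frac{2L}\pi\|f\|_2$, and $g\perp f$ by parity. Moreover $t^{-1}(u_{it}-1)f=2ixg/(x-it)$ tends to $2ig$ in $L^2$ as $t\to0^+$. Hence
$$
\Delta_f(it,0)\geq\frac{|\langle(u_{it}-1)f,g\rangle|}{\|g\|_2}=\Big(\frac{4L}\pi+o(1)\Big)t\,\|f\|_2 .
$$

(ii) Arrange the nonzero errors by decreasing modulus. H\"older's inequality gives $S\leq p\|\eps\|_{\ell^p}$, and \eqref{eq:main1} applies.

(iii) We may take $L=\pi$ and, by Fatou's lemma, $B$ finite. Independence and \eqref{eq:rk} give $\mathbb E\,\psi(x)^2\leq4\delta^2\sum_kr_k(x)^{-2}\leq C\delta^2m(x)^2$. Now use Lemma \ref{lem:lin} and $d(e^{i\psi}f,f)\leq\|\psi f\|_2$.
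\end{proof}

\subsection{Stability for a fixed function}

Finally we fix $f$ and allow an error $\delta$ in every zero. Let $E_f(\delta)$ be the supremum of $\Delta_f(A,B)$ over all families $B$ of zeros of $f$ and all $A$ with $\sup_k|a_k-b_k|\leq\delta$.

\begin{theorem}\label{thm:fixed}
Let $f\in PW_L$, $f\neq0$, and put
$$
\Phi_f(\delta)=\big\|\min\big(1,L\delta\log(e+L|x|)\big)f\big\|_2 .
$$
Then, for all $\delta>0$,
$$
C(f)^{-1}\,\Phi_f(\delta)\leq E_f(\delta)\leq C\,\Phi_f(\delta).
$$
\end{theorem}

\begin{remark}
The constant on the left has to depend on $f$, because translations of $f$ leave $E_f$ unchanged and can bring $\Phi_f(\delta)$ arbitrarily close to $\|f\|_2$. Note also that $\Phi_f$ is determined by the data $|f|$, so the upper bound can be evaluated without locating any zero.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
We assume $L=\pi$ and $\|f\|_2=1$, and write $\mathrm d\mu=|f|^2\dd x$ and $\lambda(x)=\log(e+|x|)$. Then $\Phi_f(\delta)\asymp\|\min(1,\delta\lambda)f\|_2$ and $\min(1,\delta)\leq\Phi_f(\delta)\leq1$.

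\smallskip
\emph{Step 1: the upper bound.} Let $x\neq y$ be real points at which $f$ does not vanish, and let $N=\lceil|x-y|\rceil$. We claim that
\begin{equation}\label{eq:osc}
\sum_{b\in Z(f)}\Big|\frac1{x-b}-\frac1{y-b}\Big|\leq4H_{2N}+C\big(m(x)+m(y)\big).
\end{equation}
The $N$ zeros nearest to $x$ and the $N$ zeros nearest to $y$ form a family of at most $2N$ zeros. By \eqref{eq:sumrk} they contribute at most $4H_{2N}+14(m(x)+m(y))$. Every other zero $b$ contributes at most $\frac N2(|x-b|^{-2}+|y-b|^{-2})$. Since $m^{2/k}\leq m$ for $k\geq2$, \eqref{eq:rk} gives $\sum_{k>N}r_k^{-2}\leq81m/N$. This proves \eqref{eq:osc}.

We have $H_{2N}\leq C(\lambda(x)+\lambda(y))$. So, for finite $A$ and $B$, the phase $\psi$ of Lemma \ref{lem:lin} satisfies
$$
\big|e^{i\psi(x)}-e^{i\psi(y)}\big|\leq C\big(G(x)+G(y)\big),\qquad G=\min(1,\delta\lambda)+\delta m .
$$
By \eqref{eq:var} and Lemma \ref{lem:lin}, $E_f(\delta)\leq C(\Phi_f(\delta)+\delta)$. This is the desired bound when $\delta\leq1$. For $\delta>1$ it is enough to note that $E_f(\delta)\leq\sqrt2$.

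\smallskip
\emph{Step 2: a perturbation with logarithmic phase.} A translation of $f$ changes $\Phi_f$ by a factor that is bounded above and below independently of $\delta$. So for the lower bound we may assume $f(0)\neq0$. By \eqref{eq:CL}, the series
$$
P_\pm(x)=\sum_{b\in Z_\pm}\re\Big(\frac1{x-b}+\frac1b\Big)
$$
converge absolutely off the zeros. Move each $b\in Z_\pm$ to $b\pm it$, where $t>0$. For a finite part of $Z(f)$, the phase $\psi$ differs by a constant from the corresponding partial sum of $2t(P_+-P_-)$. Lemma \ref{lem:lin} and dominated convergence therefore give
$$
d\big(e^{2it(P_+-P_-)}f,f\big)\leq E_f(t)+288\,t .
$$
By Hadamard's theorem, $P_++P_-=\re\big(f'/f-f'(0)/f(0)\big)$. Hence $(P_++P_-)f\in L^2$. Define $h(x)=-4P_-(x)$ for $x>0$ and $h(x)=4P_+(x)$ for $x\leq0$. This function is locally bounded, and $|2(P_+-P_-)-h|=2|P_++P_-|$. Thus
\begin{equation}\label{eq:h}
d(e^{ith}f,f)\leq E_f(\delta)+C(f)\delta,\qquad0<t\leq\delta .
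\end{equation}

We now find the growth of $h$. If $x>0$ and $b\in Z_-$, then $|x-b|\geq\max(x,|b|)$. By \eqref{eq:CL}, with all sums taken over $Z_-$,
$$
\sum_{|b|\leq x}\frac1{|x-b|}\leq C(f),\qquad
\sum_{|b|>x}\Big|\frac1{x-b}+\frac1b\Big|\leq\sum_{|b|>x}\frac x{|b|^2}\leq C(f).
$$
Also $-\re(1/b)=|\re(1/b)|$ differs from $1/|b|$ by at most $|\im(1/b)|$, which is summable. So $h(x)-4\sum_{|b|\leq x}1/|b|$ is bounded for $x>0$. The same argument applies to $x<0$ and $Z_+$. By \eqref{eq:CL} again,
\begin{equation}\label{eq:hlog}
h(x)=\Big(\frac{4\ell}\pi+o(1)\Big)\log|x|\qquad\text{as }|x|\to\infty .
\end{equation}

\smallskip
\emph{Step 3: averaging in $t$.} Choose a bounded interval $J$ with $\mu(J)\geq1/2$. By \eqref{eq:hlog} there is an $X$, independent of $\delta$, such that $h(x)-h(y)\geq\ell\lambda(x)$ for $|x|\geq X$ and $y\in J$. For real $s$,
$$
\frac1\delta\int_0^\delta|e^{its}-1|^2\dd t=2\Big(1-\frac{\sin\delta s}{\delta s}\Big)\geq C^{-1}\min(1,\delta|s|)^2 .
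$$
Square \eqref{eq:h}, apply \eqref{eq:var} and average over $t\in(0,\delta)$. Keeping only the points with $|x|\geq X$ and $y\in J$, we obtain
$$
\int_{|x|\geq X}\min(1,\ell\delta\lambda)^2\dd\mu\leq C\big(E_f(\delta)+C(f)\delta\big)^2 .
$$
The same integral over $|x|<X$ is at most $(\ell\delta\lambda(X))^2$. Since also $\Phi_f\leq1$, it follows that
$$
\Phi_f(\delta)\leq C(f)\big(E_f(\delta)+\min(1,\delta)\big).
$$
Finally, \eqref{eq:nondeg} at any one zero of $f$ gives $\min(1,\delta)\leq C(f)E_f(\delta)$.
\end{proof}

\begin{corollary}
Let $f\in PW_L$, $f\neq0$.

\textup{(i)} We have $E_f(\delta)\to0$ as $\delta\to0$. Moreover $E_f(\delta)=O(\delta)$ if and only if
$$
\int_\R|f(x)|^2\log^2(e+|x|)\dd x<\infty .
$$

\textup{(ii)} If $\delta$ is small enough, then for every family $B$ of nonzero zeros of $f$ and every $A$ with $\sup_k|a_k-b_k|\leq\delta$,
$$
\inf_{|c|=1}\|\zf_Af-c\,\zf_Bf\|_2\leq\omega_2\big(\widehat f;C(f)\delta\big)+C\,\Phi_f(\delta).
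$$
In particular, the left-hand side tends to $0$ with $\delta$, uniformly in $A$ and $B$.
\end{corollary}

\begin{proof}
By dominated convergence $\Phi_f(\delta)\to0$. By monotone convergence, $\Phi_f(\delta)/\delta$ increases to $L\|\log(e+L|x|)f\|_2$ as $\delta$ decreases to $0$. So (i) follows from Theorem \ref{thm:fixed}.

For (ii), let $2\delta$ be smaller than the modulus of every nonzero zero of $f$. Then
$$
|\beta_A-\beta_B|\leq2\sum_k\Big|\frac1{a_k}-\frac1{b_k}\Big|\leq4\delta\sum_{b\in Z(f),\,b\neq0}\frac1{|b|^2}=C(f)\delta .
$$
It remains to apply Lemma \ref{lem:mod} and Theorem \ref{thm:fixed}.
\end{proof}

\end{document}
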